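\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The cost of re-centering in Rosenthal-type bounds\\ for separately Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis's Rosenthal-type bound on the $t$th absolute central moment of a separately Lipschitz function of independent random variables contains a re-centering factor, about $1.316$ for $t=3$. It is shown that for $2<t\le3$ this factor can simply be deleted. For $t=3$ the resulting coefficients are $1$ and $2$, and neither can be lowered while the other is kept. For $t>3$ the leading coefficient $1$ is impossible. For $t\ge3$ the best second coefficient is found for all leading coefficients close enough to $1$. The exact upper bound on the moment is obtained in three cases: for $2<t\le12/5$; for $2<t\le3$ and small Lyapunov ratios; and for $t\ge3$ and large Lyapunov ratios. These results, including their optimality, hold for norms of sums of independent random vectors in every nonzero separable Banach space.
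\end{abstract}

\section{Introduction, summary, and discussion}\label{intro}

Let $Y:=g(X_1,\dots,X_n)$, where the $X_i$'s are independent random elements of measurable spaces $\X_i$ and $g$ is a real measurable function. Assume that $g$ is \emph{separately Lipschitz}: there are measurable functions $\rho_i$ such that replacing the $i$th argument $z$ of $g$ by $\tilde z$ changes the value of $g$ by at most $\rho_i(\tilde z,z)$, whatever the other arguments are. Fix a real $t>2$ and points $x_i,y_i\in\X_i$, and put
\[
a_i:=\E\rho_i(X_i,x_i)^t,\qquad b_i:=\sqrt{\E\rho_i(X_i,y_i)^2}.
\]
Throughout, $A$ and $B$ are positive real numbers such that
\begin{equation}\label{eq:cond}
\sum_1^n a_i\le A\quad\text{and}\quad\sum_1^n b_i^2\le B^2.
\end{equation}
We call $A/B^t$ the Lyapunov ratio. Let $\EE_t(A,B)$ be the supremum of $\E|Y-\E Y|^t$ over all choices of the above objects, including $n$, that satisfy \eqref{eq:cond}. For $\al>0$, let $\be_t(\al)$ be the smallest $\be\in[0,\infty]$ for which one always has
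\[
\E|Y-\E Y|^t\le\al A+\be B^t.
\]
Write $m_t:=\E|Z|^t$, where $Z$ is standard normal.

Pinelis \cite[Corollary~3 and (8)]{smooth} proved that
\begin{equation}\label{eq:known}
\E|Y-\E Y|^t\le C_tA+(t-1)B^t\quad\text{for}\quad t\in(2,3],
\end{equation}
and his bounds for $t>3$ contain the same factor $C_t$. Here $C_t:=\max_{0<p\le1/2}R(t,p)$,
\[
R(t,p):=(p^{t-1}+q^{t-1})\big(p^{1/(t-1)}+q^{1/(t-1)}\big)^{t-1},\qquad q:=1-p.
\]
By \cite{mori,recenter}, $C_t$ is the best constant in the re-centering inequality
\begin{equation}\label{eq:recenter}
\E|\xi-\E\xi|^t\le C_t\E|\xi|^t
\end{equation}
for real random variables (r.v.'s) $\xi$, and $C_3=1.315\dots$. The first result tells exactly when this factor can be dispensed with.

\begin{theorem}\label{th:1}
If $t\in(2,3]$, then
\begin{equation}\label{eq:main}
\E|Y-\E Y|^t\le A+(t-1)B^t.
\end{equation}
Moreover, $\be_3(1)=\lim_{t\uparrow3}\be_t(1)=2$. On the other hand, $\be_t(1)=\infty$ for all $t>3$, and $\be_t(\al)=\infty$ for all $t>2$ and $\al<1$.
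\end{theorem}

The proofs are given in Section~\ref{proofs}.

It is instructive to compare this with the classical case, where $Y$ is a sum of independent zero-mean real r.v.'s and $x_i=y_i=0$. There the exact bound for $t\in(2,3]$ is $A+m_tB^t$; see \cite{tyurin,p3} for $t=3$ and \cite{exact} in general. Since $m_3=1.595\dots$, the coefficient $2$ in \eqref{eq:known} might seem to be an artifact of the proof. Theorem~\ref{th:1} shows that it is the right one once $C_3$ is removed. Also, in the classical case the leading coefficient $1$ remains available beyond $t=3$; for instance, $\E Y^4\le A+3B^4$.

Inequality \eqref{eq:known} was derived in \cite{smooth} from a bound for martingales. Conditional bounds on the re-centered martingale differences are not enough for \eqref{eq:main}; see the example after its proof. The additional fact we use is that $g$ stays separately Lipschitz when its $i$th argument is frozen at $x_i$.

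The lower bounds in Theorem~\ref{th:1} come from one two-point r.v. For $p\in(0,\frac12]$, let $\zeta_p$ take the values $\sqrt{q/p}$ and $-\sqrt{p/q}$ with probabilities $p$ and $q$. Then $\E\zeta_p=0$, $\E\zeta_p^2=1$, and $\E|\zeta_p|^t=R(t,p)L(p)$, where
\[
L(p):=\min_{c\in\R}\E|\zeta_p-c|^t=(pq)^{1-t/2}\big(p^{1/(t-1)}+q^{1/(t-1)}\big)^{1-t}.
\]
The function $L$ decreases from $\infty$ to $1$. Taking $n=1$, $Y=X_1=\zeta_p$, $\rho_1(\tilde z,z)=|\tilde z-z|$, $y_1=0$, and the minimizing $c$ for $x_1$, we get
\begin{equation}\label{eq:kappa}
\be_t(\al)\ge\ka_t(\al):=\sup_{0<p\le1/2}\big(R(t,p)-\al\big)L(p).
\end{equation}
For $t\ge3$ and $\al$ near $1$, no function of any number of variables does worse.

\begin{theorem}\label{th:2}
For each $t\ge3$ there is $\al_t>1$ such that $\be_t(\al)=\ka_t(\al)$ for all $\al\in(1,\al_t]$. As $\de\downarrow0$,
\begin{align}
\be_3(1+\de)&=2-2\sqrt{6\de}+O(\de),\label{eq:as3}\\
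\be_t(1+\de)&\sim\frac1k\Big(\frac{t(t-3)}{t-2}\Big)^{k+1}\de^{-k}\quad\text{for }t>3,\text{ where }k:=\frac{t(t-3)}2.\label{eq:ast}
\end{align}
\end{theorem}

For example, $\be_4(1+\de)\sim4/\de^2$.

\begin{corollary}\label{cor:exact}
Let $t\ge3$. If $A/B^t$ exceeds a threshold depending only on $t$, then
\[
\EE_t(A,B)=R(t,p)\,A,\quad\text{where $p$ is defined by}\quad L(p)=A/B^t.
\]
For $t=3$ this reads
\begin{equation}\label{eq:exact3}
\EE_3(A,B)=A+\Big(\frac2{1+2u}-2u\Big)B^3,\quad\text{where }u>0\text{ and }u(1+2u)=\frac{B^3}A.
\end{equation}
\end{corollary}

Thus, for large Lyapunov ratios, the maximum $C_t$ of $R(t,\cdot)$ is replaced by its value at a point determined by the ratio, and no further term is needed.

The next theorem describes situations in which re-centering costs nothing at all.

\begin{theorem}\label{th:gauss}
For each $t\in(2,3]$ there is $\eta_t>0$ such that
\begin{equation}\label{eq:gauss}
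\E|Y-\E Y|^t\le A+m_tB^t
\end{equation}
under either of the following conditions:
\begin{enumerate}
\item[\rm(i)] $t\le12/5$;
\item[\rm(ii)] $\min(b_i,a_i^{1/t})\le\eta_tB$ for all $i$.
\end{enumerate}
Consequently, $\EE_t(A,B)=A+m_tB^t$ if $t\le12/5$ or $A/B^t\le\eta_t^t$.
\end{theorem}

By Theorem~\ref{th:1}, inequality \eqref{eq:gauss} cannot hold unconditionally for $t$ close to $3$. The number $12/5$, however, is only what our estimates give, and $\be_t(1)$ is not determined here for $t\in(12/5,3)$. For $t=3$ the exact bound has the form \eqref{eq:gauss} for small Lyapunov ratios and the form \eqref{eq:exact3} for large ones. We do not make the thresholds explicit, and the intermediate range is left open. It seems plausible that for $A\ge B^3$ the exact bound is always the larger of these two expressions.

For large $t$ the cost of re-centering is high. Let $Y$ be the sum of $n=\lceil t\rceil$ independent r.v.'s equal to $M:=2n^{-1/t}$ with probability $1/(4n)$ and to $0$ otherwise. With $x_i=M/2$ and $y_i=\E X_i$, condition \eqref{eq:cond} holds for $A=B=1$. For $j=\lfloor t/\ln t\rfloor$ and large $t$ we have $\P(Y=jM)\ge\frac34(4j)^{-j}$, whence
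\[
\EE_t(1,1)^{1/t}\ge(2-o(1))\,\frac t{e\ln t}\qquad(t\to\infty).
\]
In the classical case the corresponding quantity is asymptotic to $t/(e\ln t)$, the extremal law being centered Poisson \cite{exact}. So the factor $C_t^{1/t}\le2$ is asymptotically incurred in full.

For further information on bounds of this kind, see \cite{rosenthal,exact,completion} in the case of sums and \cite{bblm,recenter} in the case of nonlinear functions.

\section{Application to norms of sums of independent random vectors}\label{norms}

By the triangle inequality, the norm of a sum is a separately Lipschitz function of the summands, with $\rho_i(\tilde z,z)=\|\tilde z-z\|$. In the other direction, every lower bound in this note is provided by sums of independent bounded real r.v.'s. Multiply these r.v.'s and the points $x_i,y_i$ by a unit vector, and add a large multiple of that vector to $X_1,x_1,y_1$. Then the norm of the new sum equals the original sum plus a constant, and the $a_i$'s and $b_i$'s do not change. This gives the following.

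\begin{corollary}\label{cor:norms}
Fix any separable Banach space $\X\ne\{0\}$. Theorems~\ref{th:1}, \ref{th:2}, \ref{th:gauss} and Corollary~\ref{cor:exact} remain true if the definitions of $\EE_t$ and $\be_t$ are restricted to $Y=\|X_1+\dots+X_n\|$ with independent $X_i$'s in $\X$ and $\rho_i(\tilde z,z)=\|\tilde z-z\|$. In particular, for all $x_i,y_i\in\X$,
\[
\E|Y-\E Y|^3\le\sum_1^n\E\|X_i-x_i\|^3+2\Big(\sum_1^n\E\|X_i-y_i\|^2\Big)^{3/2}
\]
whenever the right-hand side is finite, and this becomes false if either coefficient is lowered.
\end{corollary}

In place of the pair of coefficients $(1,2)$, the pair $(1.316,3)$ was obtained in \cite{recenter} and the pair $(1.316,2)$ in \cite[Corollary~4]{smooth}.

\section{Proofs}\label{proofs}

Put $\ep:=t-2$ and $\binom t2:=t(t-1)/2$. The letter $K$ stands for positive constants depending only on $t$, not necessarily the same at each occurrence. Since $A<\infty$, the r.v.\ $Y$ is in $L^t$, and it remains so if some of the arguments of $g$ are frozen. Assume that $\E Y=0$.

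We use the usual martingale decomposition (cf.\ \cite{yurinskii,recenter}). The functions
\[
g_i(z_1,\dots,z_i):=\E g(z_1,\dots,z_i,X_{i+1},\dots,X_n)
\]
are separately Lipschitz with the same $\rho_j$'s. Let
\begin{gather*}
S_i:=g_i(X_1,\dots,X_i),\qquad T_i:=g_i(X_1,\dots,X_{i-1},x_i),\\
\Delta_i:=S_i-S_{i-1},\qquad c_i:=T_i-S_{i-1},\qquad B_i^2:=b_1^2+\dots+b_i^2.
\end{gather*}
Then $S_0=0$, $S_n=Y$, and
\begin{equation}\label{eq:diff}
\E_{i-1}\Delta_i=0,\qquad\E_{i-1}\Delta_i^2\le b_i^2,\qquad|\Delta_i-c_i|\le\rho_i(X_i,x_i),
\end{equation}
where $\E_{i-1}$ is the conditional expectation given $X_1,\dots,X_{i-1}$. In particular, $\E Y^2\le B_n^2$. Applying this variance bound to the separately Lipschitz function $g_i(\cdot,\dots,\cdot,x_i)$ and noting that $\E T_i=\E c_i$, we get
\begin{equation}\label{eq:T}
\E T_i^2\le B_{i-1}^2+(\E c_i)^2.
\end{equation}
The variables may be numbered in any order.

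\begin{lemma}\label{lem:step}
Let $t\in(2,3]$, $\xi\in L^t$, and $\E\xi=0$. Then, for all real $x$ and $c$,
\[
\E|x+\xi|^t\le|x|^t-|c|^t+\E|\xi-c|^t+\tbinom t2|x+c|^\ep\E\xi^2.
\]
\end{lemma}

\begin{proof}
Since $\ep\le1$, the function $h(z):=|x+z|^t-|z-c|^t$ satisfies $h''\le t(t-1)|x+c|^\ep$. Apply Taylor's formula at $z=0$.
\end{proof}

\begin{lemma}\label{lem:num}
Let $t\in(2,3]$ and $v_t:=(2/t)^{2/\ep}$. Then, for all nonnegative $b,c,r$,
\[
\tbinom t2b^2(r^2+c^2)^{\ep/2}-c^t\le\tbinom t2b^2(r^2+v_tb^2)^{\ep/2}\le(t-1)\big((r^2+b^2)^{t/2}-r^t\big).
\]
The second inequality is strict if $br>0$.
\end{lemma}

\begin{proof}
The maximum of $\binom t2b^2c^\ep-c^t$ in $c$ is attained when $c^2=\frac12(t-1)(t-2)b^2\le b^2$, and it equals $(t-1)b^2c^\ep$ for this $c$. Hence, for all $c\ge0$,
\begin{equation}\label{eq:gain}
\tbinom t2b^2c^\ep-c^t\le(t-1)b^t.
\end{equation}
By concavity,
\[
(r^2+c^2)^{\ep/2}-(r^2+v_tb^2)^{\ep/2}\le\max\big(0,c^\ep-\tfrac2tb^\ep\big).
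\]
Together with \eqref{eq:gain}, this proves the first inequality.

Let $U$ be uniform on $[0,1]$. The last expression in the lemma equals $\binom t2b^2\E(r^2+b^2U)^{\ep/2}$, and $v_t=(\E U^{\ep/2})^{2/\ep}$. So the second inequality is the reverse Minkowski inequality with exponent $\ep/2<1$. It is strict for $br>0$ because $U$ is not constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Apply Lemma~\ref{lem:step} conditionally, with $x=S_{i-1}$, $\xi=\Delta_i$, and $c=c_i$. Then use \eqref{eq:diff}, Jensen's inequality, \eqref{eq:T}, and Lemma~\ref{lem:num}:
\begin{equation}\label{eq:rec}
\begin{aligned}
\E|S_i|^t-\E|S_{i-1}|^t-a_i
&\le\tbinom t2b_i^2\E|T_i|^\ep-\E|c_i|^t\\
&\le\tbinom t2b_i^2\big(B_{i-1}^2+(\E c_i)^2\big)^{\ep/2}-|\E c_i|^t\\
&\le\tbinom t2b_i^2(B_{i-1}^2+v_tb_i^2)^{\ep/2}\le(t-1)(B_i^t-B_{i-1}^t).
\end{aligned}
\end{equation}
Summation gives \eqref{eq:main}.

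Now take any $t>2$, and let $\tau:=p^{1/(t-1)}$ and $k:=t(t-3)/2$, so that $k+1=(t-1)(t-2)/2$. As $p\downarrow0$,
\begin{equation}\label{eq:LR}
L(p)\sim\tau^{-k-1}\quad\text{and}\quad R(t,p)-1\sim(t-1)\tau.
\end{equation}
So \eqref{eq:kappa} yields $\be_t(\al)=\infty$ if $\al<1$, and also if $\al=1$ and $t>3$. For $t=3$ and $u:=\sqrt{pq}$,
\begin{equation}\label{eq:LR3}
L(p)=\frac1{u(1+2u)}\quad\text{and}\quad\big(R(3,p)-1\big)L(p)=\frac2{1+2u}-2u.
\end{equation}
The last expression tends to $2$ as $p\downarrow0$. For fixed $p$, both $R(t,p)$ and $L(p)$ are continuous in $t$. Hence $\be_3(1)\ge2$ and $\liminf_{t\uparrow3}\be_t(1)\ge2$. The opposite inequalities follow from \eqref{eq:main}.
\end{proof}

To see the role of \eqref{eq:T}, take $t=3$ and the martingale differences $\Delta_1=\theta/2$ and $\Delta_2=\theta\zeta_p$, where $\theta$ is a symmetric random sign independent of $\zeta_p$. Their conditional variances are $\frac14$ and $1$. Their conditional third absolute moments about suitable predictable centers are $\frac18$ and $L(p)$. Yet
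\[
\E|\Delta_1+\Delta_2|^3-\tfrac18-L(p)\to\tfrac72>2\big(\tfrac54\big)^{3/2}\quad\text{as }p\downarrow0.
\]

\begin{proof}[Proof of Theorem~\ref{th:gauss} under condition {\rm(i)}]
It is enough to show that, for all zero-mean $\xi\in L^t$ and real $x,c$,
\begin{equation}\label{eq:lind}
\E|x+\xi|^t\le\E\big|x+Z\sqrt{\E\xi^2}\big|^t+\E|\xi-c|^t.
\end{equation}
Indeed, $\E|x+\si Z|^t$ increases in $\si\ge0$. So, with $Z$ independent of the $X_j$'s, \eqref{eq:diff} and \eqref{eq:lind} show that $\E|S_i+Z\sqrt{B^2-B_i^2}|^t$ grows by at most $a_i$ at step $i$. This gives \eqref{eq:gauss}.

To prove \eqref{eq:lind}, assume that $\E\xi^2=1$. With $h$ as in the proof of Lemma~\ref{lem:step}, Taylor's formula gives $\E h(\xi)=h(0)+\frac12\E h''(\xi^\circ)$. Here $\xi^\circ$ has density $2\E(\xi-z)_+$ for $z>0$ and $2\E(z-\xi)_+$ for $z<0$. This density does not exceed $\E|\xi|\le1$. Therefore $|\xi^\circ-c|$ stochastically dominates the uniform law on $[0,\frac12]$.

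Next, $\frac12h''(z)\le\binom t2\psi(|z-c|)$, where $\psi(r):=(|x|+|c|+r)^\ep-r^\ep$ is nonincreasing. With $\bar x:=\max(|x|,1)$, concavity and $\ep\le\frac25$ give
\begin{align*}
\E\psi(|\xi^\circ-c|)\le2\int_0^{1/2}\psi(r)\dd r
&\le\big(\bar x+|c|+\tfrac14\big)^\ep-\frac{2^{-\ep}}{1+\ep}\\
&\le\bar x^\ep+\ep\big(|c|+\tfrac14\big)-0.54.
\end{align*}
The maximum of $\ep|c|-|c|^t/\binom t2$ is attained at
\[
|c|=\big(\ep(1+\ep)/2\big)^{1/(1+\ep)}\le0.28^{5/7}<0.41,
\]
where it equals $\ep|c|(1-1/t)\le\ep/4$. Consequently,
\[
\E h(\xi)\le|x|^t+\tbinom t2\big(\bar x^\ep+\ep/2-0.54\big).
\]

By the heat equation, $\E|x+Z|^t=|x|^t+\binom t2\E|x+Z^\circ|^\ep$, where $Z^\circ:=Z\sqrt U$ and $U$ is uniform on $[0,1]$ and independent of $Z$. It remains to check that
\[
\E|x+Z^\circ|^\ep\ge\bar x^\ep+\ep/2-0.54.
\]
For $|x|\ge1$, use the inequality $|1+v|^\ep\ge(1+v)(1-(1-\ep)v)$, which follows from convexity of $(1+v)^{\ep-1}$ if $v>-1$ and is trivial otherwise. Since $\E(Z^\circ)^2=\frac12$, it yields $\E|x+Z^\circ|^\ep\ge|x|^\ep-(1-\ep)/2$, which suffices.

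For $|x|\le1$, the required lower bound is at most $0.66$. The law of $Z^\circ$ is symmetric and unimodal, so $\E|x+Z^\circ|^\ep\ge\E|Z^\circ|^\ep=m_t/\binom t2$. The latter is convex in $\ep$ and equals $0.701\dots$ at $\ep=\frac25$ and $0.531\dots$ at $\ep=1$. Hence it exceeds $0.7$ for $\ep\le\frac25$.
\end{proof}

The next argument is based on Stein's equation, which was applied to Rosenthal-type bounds for sums in \cite{chenshao,tyurin}.

\begin{proof}[Proof of Theorem~\ref{th:gauss} under condition {\rm(ii)}]
Assume that $B=1$, and write $\eta$ for $\eta_t$, a number in $(0,\frac1{25}]$ to be chosen small.

\emph{Step 1: the solution of Stein's equation.} Let $V$ have density $tv^{t-1}$ on $(0,1)$ and be independent of $Z$. Put $\nu:=\sqrt{1-V^2}/V$, $N:=\nu Z$, and
\[
F(x):=\E(x+N)|x+N|^\ep,\qquad w(x):=F'(x)=(t-1)\E|x+N|^\ep>0.
\]
Differentiate $\E|vx+Z\sqrt{1-v^2}|^t$ in $v$, use Gaussian integration by parts, and integrate over $v\in(0,1)$. This gives
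\begin{equation}\label{eq:stein}
xF(x)-w(x)=|x|^t-m_t.
\end{equation}
For $j=1,2$ and $s>0$, the $j$th derivative of $\E|x+sZ|^\ep$ in $x$ is at most $Ks^{\ep-j}$ in absolute value. Since $\E\nu^{\ep-j}<\infty$, both $w'$ and $w''$ are bounded.

The difference
\[
d(x,v):=(t-1)|v|^\ep-|w(x+v)-w(x)|
\]
is continuous, and it is positive for $v\ne0$ because $N$ has full support. The following limits are uniform in $|x|\le2$. As $v\to0$, the ratio $d(x,v)/|v|^\ep$ tends to $t-1$ if $t<3$, and to $2-|w'(x)|>0$ if $t=3$. As $v\to\pm\infty$, $d(x,v)$ tends to $w(x)>0$ if $t<3$, and to $w(x)\mp2x>0$ if $t=3$. So there is $\gamma=\gamma(t)>0$ such that $d(x,v)\ge4\gamma\min(|v|^\ep,1)$ for $|x|\le2$ and all $v$.

Let $H(x,z):=F(x+z)-F(x)-w(x)z$. By integration, for $|z|\le r$,
\begin{align}
r|H(x,z)|&\le r^t-2\gamma\min(r^t,r^2)\,\mathbf 1\{|x|\le2\},\label{eq:H1}\\
|H(x,z)|&\le\tfrac12|w'(x)|z^2+K|z|^3.\label{eq:H2}
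\end{align}

\emph{Step 2: reduction to one variable.} Let $\si_i^2:=\min\big(b_i^2,\E\rho_i(X_i,x_i)^2\big)$. Then $\si_i\le\eta$ and $\sum\si_i^2\le1$. By \eqref{eq:stein},
\begin{equation}\label{eq:sum}
\E|Y|^t-m_t\le\sum_1^n\big(\E\Delta_iF(Y)-\si_i^2\E w(Y)\big).
\end{equation}
Fix $i$, and write $a,\si,\Delta,\rho$ for $a_i,\si_i,\Delta_i,\rho_i(X_i,x_i)$. Let $\E'$ denote integration in $X_i$ alone, and put $W:=\E'Y$, $\xi:=Y-W$, and $\mu:=\E\rho$. Then $W$ is independent of $\rho$, and $\E W^2\le1$.

With the other variables fixed, $\E'\xi=0$, $\E'\xi^2\le\si^2$, and $|\xi-c|\le\rho$ for some $c$ not depending on $X_i$. Necessarily $|c|\le\mu$, so that $|\xi|\le\rho+\mu$. The same statements hold for $\Delta$, with its own $c$. Thus all the moment bounds on $\xi$ below apply to $\Delta$ as well.

We have $\E'\Delta F(Y)\le\si^2w(W)+\E'|\Delta H(W,\xi)|$ and $\E'w(Y)\ge w(W)-K\si^2$. So the $i$th term in \eqref{eq:sum} is at most $I+K\si^4$, where $I:=\E|\Delta H(W,\xi)|$. Since $t<4$ and $\si\le\eta$, it suffices to prove that
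\begin{equation}\label{eq:I}
I\le a-\si^t/K\quad\text{for all small enough }\eta.
\end{equation}

\emph{Step 3: the case $\mu\ge5\si$.} Lemma~\ref{lem:step} with $x=0$ gives
\[
\E'|\xi|^t\le\E'|\xi-c|^t+\tbinom t2\si^2|c|^\ep-|c|^t.
\]
If $|c|\ge2\si$, this is at most $a-\si^t$, because $\binom t2\le3$. If $|c|<2\si$, then $\E'|\xi-c|\le3\si$, and so
\[
a-\E'|\xi-c|^t\ge\E'(\rho-|\xi-c|)^t\ge(\mu-3\si)^t\ge4\si^t.
\]
By \eqref{eq:gain}, again $\E'|\xi|^t\le a-\si^t$. Since $|H(x,z)|\le|z|^{t-1}$, H\"older's inequality yields \eqref{eq:I}.

\emph{Step 4: the case $\mu<5\si$.} Let $\la:=\sqrt\eta$, so that $\mu\le5\la^2\le\la$. Put
\[
\ell_0:=\E(\rho^t;\rho\le\la),\qquad\ell_1:=\E\big(\min(\rho^t,\rho^2);\rho>\la\big),\qquad\ell:=\ell_0+\ell_1.
\]
From $\si^2\le\E\rho^2\le\ell^{2/t}+\ell$ it follows that $\ell\ge\si^t/3$. Write $I=I_0+I_1$, splitting the expectation according to whether $\rho\le\la$ or $\rho>\la$. Below, $o(1)$ denotes quantities that depend only on $t$ and $\eta$ and vanish as $\eta\downarrow0$.

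On the event $\{\rho>\la\}$,
\[
(\rho+\mu)^t-\rho^t\le K\mu\rho^{t-1}\le K\frac\mu\la\min(\rho^t,\rho^2).
\]
Use \eqref{eq:H1} with $r=\rho+\mu$, the independence of $W$ and $\rho$, and $\P(|W|\le2)\ge\frac12$. This gives
\begin{equation}\label{eq:I1}
I_1\le(a-\ell_0)-\gamma\ell_1+o(1)\ell.
\end{equation}

On the event $\{\rho\le\la\}$ we have $\rho+\mu\le2\la$. Also, $\E((\rho+\mu)^t;\rho\le\la)\le K\ell$. If $t<3$, then \eqref{eq:H2} gives $I_0\le K\la^{3-t}\ell=o(1)\ell$.

If $t=3$, let $\chi:=(\xi-c)\mathbf 1\{\rho\le\la\}$ and $e:=\E'(\xi-c;\rho>\la)$. Then $\xi=\chi-\E'\chi-e$ on $\{\rho\le\la\}$. Further, $|e|\le\min(\mu,\ell/\la^2)$, so that $|e|^3\le\mu^2\ell/\la^2\le o(1)\ell$. By \eqref{eq:recenter} and Minkowski's inequality,
\[
\E'(|\xi|^3;\rho\le\la)\le C_3\ell_0+o(1)\ell.
\]
Hence, by \eqref{eq:H2} and H\"older's inequality,
\[
I_0\le\tfrac12\E|w'(W)|\,C_3\ell_0+o(1)\ell.
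\]
Here $\frac12|w'(x)|=\P(|N|<|x|)$ is increasing and concave in $|x|$, since $N$ is a scale mixture of centered normal laws. So $\E|w'(W)|\le w'(1)$. Solving \eqref{eq:stein} with $F(0)=0$, we find that $F(x)=x^2+2-m_3\Psi(x)$ for $x\ge0$, where $\Psi(x):=e^{x^2/2}\int_x^\infty e^{-z^2/2}\dd z$. As $\Psi(1)=0.6556\dots$,
\[
\tfrac12w'(1)=1-\sqrt{2/\pi}\,\big(2\Psi(1)-1\big)<0.752.
\]
Finally, $0.752\times1.316<0.99$.

Thus $I_0\le0.99\,\ell_0+o(1)\ell$ for every $t\in(2,3]$. With \eqref{eq:I1}, this yields $I\le a-(\min(\gamma,0.01)-o(1))\ell$, and \eqref{eq:I} follows.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{th:gauss}]
The condition $A/B^t\le\eta_t^t$ implies (ii). The inequality $\EE_t(A,B)\ge A+m_tB^t$ is shown by the classical example. Take $A'\in(0,A)$ and $B'\in(0,B)$. Let $W$ be the sum of $n$ independent symmetric random signs, multiplied by $B'/\sqrt n$. Let $\xi$ be independent of $W$ and symmetric, with $\P(|\xi|=M)=A'/M^t=1-\P(\xi=0)$. For large $n$ and $M$, these $n+1$ summands satisfy \eqref{eq:cond} with $x_i=y_i=0$, and
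\[
\E|W+\xi|^t\ge\E|W|^t+A'\to m_tB'^t+A'\quad\text{as }n\to\infty.\qedhere
\]
\end{proof}

The following lemma is proved by the standard method of polynomial majorants \cite{karlin}.

\begin{lemma}\label{lem:two}
Let $t\ge3$, $\al>1$, $\xi\in L^t$, $\E\xi=0$, and $c\in\R$. Then
\[
\E|\xi|^t\le\al\E|\xi-c|^t+\ka_t(\al)(\E\xi^2)^{t/2}.
\]
\end{lemma}

\begin{proof}
Assume that $\E\xi^2=1$ and $c\ge0$, and let $h(z):=|z|^t-\al|z-c|^t$. Since $\ep\ge1$, the function $h''$ is strictly increasing for $z\le c$. For $z>c$ its derivative has the sign of $(z/(z-c))^{\ep-1}-\al$. So $h''$ first strictly increases and then strictly decreases.

For $r>0$ and $l:=-1/r$, the difference
\[
\frac{h(r)-h(l)}{r-l}-\frac{h'(r)+h'(l)}2
\]
is positive for large $r$ and negative for small $r$. Choose $r$ at which it vanishes. Then some polynomial $Q$ of degree at most $2$ is tangent to $h$ at both $l$ and $r$.

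By Rolle's theorem, $(Q-h)''$ has two zeros in $(l,r)$. By the shape of $h''$, it has no other zeros, and its signs are $+,-,+$. On each of the two outer intervals, $Q-h$ is convex and has a double zero, and hence is nonnegative. On the middle interval it is concave, and hence nonnegative too.

Let $\zeta$ be the zero-mean r.v.\ with values $l$ and $r$. It has the law of $\zeta_p$ or $-\zeta_p$ for some $p$. Therefore $\E h(\xi)\le\E Q(\xi)=\E Q(\zeta)=\E h(\zeta)\le\ka_t(\al)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Write $\al=1+\de$ and $\ka:=\ka_t(\al)$. As $\de\downarrow0$, the maximizing $p$ in \eqref{eq:kappa} tends to $0$, by \eqref{eq:LR} and \eqref{eq:LR3}. For $t=3$ the expression to be maximized is $2-6u-\de/u+O(u^2+\de)$. For $t>3$, \eqref{eq:LR} gives
\[
\ka\sim\max_{\tau>0}\tau^{-k-1}\big((t-1)\tau-\de\big).
\]
So \eqref{eq:as3} and \eqref{eq:ast} hold with $\ka_t$ in place of $\be_t$.

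In view of \eqref{eq:kappa}, it remains to show that $\E|Y|^t\le\al A+\ka$ whenever $\sum b_i^2=1$ and $\de$ is small enough, depending only on $t$. We may assume that $\ka\ge1.7$.

\emph{The case $t=3$.} Let $s:=\max_ib_i$ and $r:=\sqrt{1-s^2}$. If $s\le\eta_3$, then Theorem~\ref{th:gauss} applies, and $m_3<1.7$.

If $s\ge\eta_3$ and $r\ge0.1$, number the variables so that $b_n=s$. By \eqref{eq:rec},
\[
\E|Y|^3\le A+2r^3+3s^2\sqrt{r^2+4s^2/9}.
\]
By the strict inequality in Lemma~\ref{lem:num} and compactness, the maximum of $2r^3+3s^2\sqrt{r^2+4s^2/9}$ over this range of $s$ is less than $2$. Hence it is less than $\ka$ for small $\de$.

If $r<0.1$, number the variables so that $b_1=s$. Conditionally on $X_1$, the r.v.\ $Y-\Delta_1$ has mean $0$ and variance at most $r^2$. By Theorem~\ref{th:1}, its conditional third absolute moment is at most $A-a_1+2r^3$. Lemma~\ref{lem:step} with $x=\Delta_1$ and $c=0$ now gives
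\begin{equation}\label{eq:peel}
\E|Y|^3\le\E|\Delta_1|^3+3r^2\E|\Delta_1|+A-a_1+2r^3.
\end{equation}
If $\E|\Delta_1|\le\frac12$, then Lemma~\ref{lem:two} bounds this by $\al A+\ka s^2+1.7r^2\le\al A+\ka$.

Suppose that $\E|\Delta_1|>\frac12$. Replacing $g$ by $-g$ if necessary, assume that $c:=c_1\ge0$. With $z_-:=\max(0,-z)$, we have
\[
|z|^3-|z-c|^3\le-c^3+3c^2z+3cz^2-6cz_-^2.
\]
Indeed, this is an identity for $z\le0$, and it follows from Taylor's formula for $z>0$. Since $\E(\Delta_1)_-^2\ge(\frac12\E|\Delta_1|)^2>\frac1{16}$,
\[
\E|\Delta_1|^3-a_1\le\tfrac{21}8c-c^3\le2\big(\tfrac78\big)^{3/2}<1.64.
\]
Now \eqref{eq:peel} and $\E|\Delta_1|\le1$ give $\E|Y|^3\le A+1.64+0.03+0.002<A+\ka$.

\emph{The case $t>3$.} Number the variables so that $b_1$ is the largest of the $b_i$'s. Then $b_i^t\le2^{-1/2}b_i^2$ for $i\ge2$. Fix $\theta\in(0,1)$ with $2^{-1/2}(1-\theta)^{-k}<\frac34$.

By convexity, $|x+z|^\ep\le(1+\theta\de)|z|^\ep+K\de^{3-t}|x|^\ep$ for $\de\le1$. So the second derivative of $|x+z|^t-(1+\theta\de)|z|^t$ in $z$ is at most $K\de^{3-t}|x|^\ep$. Since $\E|S_{i-1}|^\ep\le\E|Y|^\ep$, it follows that
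\[
\E|S_i|^t\le\E|S_{i-1}|^t+(1+\theta\de)\E|\Delta_i|^t+K\de^{3-t}b_i^2\E|Y|^\ep.
\]
For $i\ge2$, apply Lemma~\ref{lem:two} conditionally, with $\al':=\al/(1+\theta\de)$ in place of $\al$. As $\ka_t(\al')/\ka\to(1-\theta)^{-k}$, for small $\de$ we get
\[
(1+\theta\de)\E|\Delta_i|^t\le\al a_i+\tfrac34\ka b_i^2.
\]
For $i=1$, Lemma~\ref{lem:two} gives $\E|S_1|^t\le\al a_1+\ka b_1^2$. Summing, we obtain
\begin{equation}\label{eq:star}
M:=\E|Y|^t\le\al A+\ka+(1-b_1^2)\big(K\de^{3-t}\E|Y|^\ep-\ka/4\big).
\end{equation}

Suppose that $M>\al A$, since otherwise there is nothing to prove. Recall that $\ka$ is of order $\de^{-k}$. It is therefore enough to show that $\de^{3-t}\E|Y|^\ep=o(\de^{-k})$, uniformly over such $Y$.

If $t\le4$, this holds because $\E|Y|^\ep\le1$ and $k>t-3$. If $t>4$, then $\E|Y|^\ep\le M^{(t-4)/(t-2)}$, by H\"older's inequality and $\E Y^2\le1$. Use \eqref{eq:star} with $\de/2$ in place of $\de$, together with $A<M/\al$:
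\[
\de M\le K\de^{-k}+K\de^{3-t}M^{(t-4)/(t-2)}.
\]
Hence $M\le K\max(\de^{-k-1},\de^{-(t-2)^2/2})=K\de^{-k-1}$. It follows that
\[
\de^{3-t}\E|Y|^\ep\le K\de^{3-t-(t-1)(t-4)/2}=K\de^{1-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Assume that $B=1$. The r.v.\ $\zeta_p$ gives the lower bound.

Define $G$ on $[1,\infty)$ by $G(L(p)):=(R(t,p)-1)L(p)$, so that
\[
\ka_t(1+\de)=\sup_{z\ge1}\big(G(z)-\de z\big).
\]
We claim that on some interval $[z_0,\infty)$ the derivative $G'$ is positive and decreases to $0$. For $t=3$, \eqref{eq:LR3} gives
\[
G'(L(p))=\frac{u^2\big(4+2(1+2u)^2\big)}{1+4u},
\]
which increases in $u$ and vanishes at $u=0$. For $t>3$, the ratios of the two sides of each relation in \eqref{eq:LR} are convergent power series in finitely many positive powers of $\tau$, for small $\tau$. So the resulting relation $G(z)\sim(t-1)z^{k/(k+1)}$ may be differentiated twice, and the claim follows.

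For large $A$, put $\de:=G'(A)$. By concavity, $G(z)-\de z$ attains its maximum over $[z_0,\infty)$ at $z=A$. As $A\to\infty$, this maximum tends to $G(\infty)$, which is $2$ for $t=3$ and $\infty$ for $t>3$. In both cases $G(\infty)>\max_{[1,z_0]}G$. Thus, for large $A$, we have $\ka_t(1+\de)=G(A)-\de A$ and $1+\de\le\al_t$. By Theorem~\ref{th:2},
\[
\EE_t(A,1)\le(1+\de)A+G(A)-\de A=R(t,p)A.\qedhere
\]
\end{proof}

\end{document}
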